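\documentclass{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rmk}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\co}{\operatorname{co}}
\newcommand{\cen}{\operatorname{cen}}
\newcommand{\mass}{\operatorname{mass}}
\newcommand{\dfc}{\operatorname{def}}
\newcommand{\eps}{\varepsilon}

\title{A Short Proof of Sharp Stability for the\\ Pr\'ekopa-Leindler and Borell-Brascamp-Lieb Inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Figalli, van Hintum and Tiba proved that, for $p>-1/n$, two probability densities on $\R^n$ with Borell-Brascamp-Lieb deficit $\delta$ are, after a translation, $O(\sqrt\delta)$-close in $L^1$ to a common $p$-concave function. We give a short proof of this theorem in its full range, with a non-explicit constant depending on $n$, $p$ and the interpolation parameter. The only stability result we quote is that of Figalli, Maggi and Pratelli for convex sets. In particular, we do not use the sharp stability of the Brunn-Minkowski inequality for general sets. The main step shows that, for $p\le 1$, both functions can be made $p$-concave at a cost linear in $\delta$, by removing caps of large deficit and applying Brouwer's fixed point theorem.
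\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

Once the equality cases of a geometric inequality are known, one may ask how close to them an object with small deficit must be. For the Brunn-Minkowski inequality and its functional forms the optimal rates have recently been found, by long arguments. This paper gives a short argument for the functional forms.

\subsection{The Brunn-Minkowski inequality}

Let $\lambda\in(0,1)$, and let $A,B,H\subset\R^n$ be nonempty measurable sets with $H\supset\lambda A+(1-\lambda)B$. The Brunn-Minkowski inequality (see \cite{Gar02}) reads
\[
|H|^{1/n}\ge\lambda|A|^{1/n}+(1-\lambda)|B|^{1/n}.
\]
For convex sets, Figalli, Maggi and Pratelli found its sharp stability by a short transport argument.

\begin{thm}[\cite{FMP09}]\label{FMP}
Let $d\ge2$ and let $E,F\subset\R^d$ be convex sets of finite positive volume. Put $r=(|E|/|F|)^{1/d}$. Then, for a constant $C_d$ depending only on $d$,
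\[
\inf_{v\in\R^d}\left(\frac{|E\triangle(v+rF)|}{|E|}\right)^2\le C_d\max\{r,r^{-1}\}\left(\frac{|E+F|^{1/d}}{|E|^{1/d}+|F|^{1/d}}-1\right).
\]
\end{thm}

General sets proved much harder. Christ \cite{Chr12} obtained a qualitative statement, Figalli and Jerison \cite{FJ17} obtained a power rate, and the sharp rates were reached by Figalli, van Hintum and Tiba \cite{FvHT23} in a paper of some fifty pages.

\subsection{The Pr\'ekopa-Leindler and Borell-Brascamp-Lieb inequalities}

\begin{defn}
For $a,b>0$ let $M_{\lambda,p}(a,b)=(\lambda a^p+(1-\lambda)b^p)^{1/p}$, read as $a^\lambda b^{1-\lambda}$ when $p=0$. Set $M_{\lambda,p}(a,b)=0$ if $ab=0$. A function $\ell\colon\R^n\to\R_{\ge0}$ is \emph{$p$-concave} if $\ell(\lambda x+(1-\lambda)y)\ge M_{\lambda,p}(\ell(x),\ell(y))$ for all $x,y$ and all $\lambda\in(0,1)$.
\end{defn}

\begin{thm}[Borell-Brascamp-Lieb inequality \cite{Bor75,BL76}]\label{BBL}
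Let $p>-1/n$ and $\lambda\in(0,1)$, and let $f,g,h\colon\R^n\to\R_{\ge0}$ be integrable functions with
\begin{equation}\label{cond}
h(\lambda x+(1-\lambda)y)\ge M_{\lambda,p}(f(x),g(y))\qquad\text{for all }x,y\in\R^n.
\end{equation}
Then $\int h\ge M_{\lambda,p/(1+np)}\left(\int f,\int g\right)$.
\end{thm}

The case $p=0$ is the Pr\'ekopa-Leindler inequality. The equality cases are due to Dubuc \cite{Dub77}. Stability estimates with non-optimal exponents were given for $p=0$ in \cite{BB10,BD21,BFR23}, among other works.

\subsection{Main results}

We give a new proof of the main theorem of \cite{FvHT25}, in which the exponent $1/2$ is optimal.\footnote{We write $O(a)$ for a quantity of absolute value at most $Ca$, and $\Omega(a)$ for one that is at least $a/C$. Subscripts list the parameters on which $C>0$ depends. The $L^1(\R^n)$ norm is denoted by $\|\cdot\|$, and $k^v:=k(\cdot+v)$.}

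\begin{thm}\label{main}
Let $n\in\mathbb N$, $\lambda\in(0,1/2]$ and $p\in(-1/n,\infty)$. Suppose that the integrable functions $f,g,h\colon\R^n\to\R_{\ge0}$ satisfy
\begin{itemize}
\item $\int f=\int g$,
\item condition \eqref{cond}, and
\item $\int h\le(1+\delta)\int f$, where $\delta\ge0$.
\end{itemize}
Then there are a $p$-concave function $\ell\colon\R^n\to\R_{\ge0}$ and a vector $v\in\R^n$ with
\[
\|f-\ell\|+\|g^v-\ell\|=O_{n,\lambda,p}\big(\sqrt\delta\big)\int f.
\]
\end{thm}

The proof in \cite{FvHT25} first compares $f$ with $g$, going from dimension one to dimension two and then to dimension $n$ through partitions into narrow cones. It then finds $\ell$ by studying the faces of a $p$-concave hull. Both halves rely on \cite{FvHT23}. For $p=0$, Machado and Ramos \cite{MR26} gave a simpler argument, which applies Brunn-Minkowski stability in a higher dimension to overlapping pieces of the epigraphs. For general functions it too relies on \cite{FvHT23}.

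We reverse the order of the two halves: we make $f$ and $g$ concave first, and compare them afterwards. This makes \cite{FvHT23} unnecessary, along with the dimension reduction and the analysis of faces. Besides textbook facts, we use only the Brunn-Minkowski inequality and Theorems \ref{FMP} and \ref{BBL}. The form of Christ's theorem that we need is proved in Section \ref{sec:christ}.

\begin{rmk}
Our constants are not explicit, because Section \ref{sec:christ} argues by compactness. We do not address the optimal dependence on $\lambda$, which is obtained in \cite{FvHT25}, and for $p=0$ in \cite{MR26}, when one of the functions is $p$-concave.
\end{rmk}

\subsection{Proof of Theorem \ref{main}}

From now on we fix $\tau\in(0,1/2]$ and allow any $\lambda\in[\tau,1-\tau]$. All implicit constants, and the meaning of ``small'', depend only on $n$, $p$ and $\tau$.

\begin{defn}
A \emph{$p$-triple} consists of integrable functions $f,g,h\ge0$ satisfying \eqref{cond} and $\int f=\int g$. Its \emph{mass} is $\int f$ and its \emph{deficit} is $\int h-\int f$.
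\end{defn}

The deficit is nonnegative by Theorem \ref{BBL}, and a $p$-triple is a $p'$-triple for all $p'<p$. The first step is the heart of the paper.

\begin{thm}\label{linear}
Let $p\in(-1/n,1]$ and $\delta>0$, and let $(f,g,h)$ be a $p$-triple of mass $1$ and deficit at most $\delta$. Then there are bounded $p$-concave functions $\ell_0,\ell_1$ such that $(\ell_0,\ell_1,h)$ is a $p$-triple and
\[
\|f-\ell_0\|+\|g-\ell_1\|=O(\delta).
\]
\end{thm}

When $f=g$, a linear bound on the distance to $p$-concave functions is proved in \cite{FvHT25} for all $p>-1/n$. What matters here is that $f$ and $g$ may differ. The second step treats concave functions.

\begin{thm}\label{concave}
Let $p>-1/n$, and let $(f,g,h)$ be a $p$-triple of mass $m>0$ and deficit at most $\delta$, with $f$ and $g$ bounded and $p$-concave. Then $\|f-g^v\|=O(\sqrt{\delta m})$ for some $v\in\R^n$.
\end{thm}

Finally, exponents above $1$ are reduced to the exponent $1$ by a change of variable.

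\begin{prop}\label{largep}
Let $p>1$ and $\delta>0$, and let $(f,g,h)$ be a $p$-triple of mass $1$ and deficit at most $\delta$, with $\|f-g\|\le\sqrt\delta$. Then $\|f-\ell\|=O(\sqrt\delta)$ for some bounded $p$-concave $\ell$.
\end{prop}

\begin{proof}[Proof of Theorem \ref{main}]
If $\int f=0$ or $\delta$ is not small, take $\ell=0$. So let $\int f=1$ and let $\delta$ be small. Suppose first that $\delta>0$. If $p\le1$, the triple $(\ell_0,\ell_1,h)$ from Theorem \ref{linear} has mass $1+O(\delta)$ and deficit $O(\delta)$. Theorem \ref{concave} gives $\|\ell_0-\ell_1^v\|=O(\sqrt\delta)$, and we take $\ell=\ell_0$. If $p>1$, the case $p=1$ gives $\|f-g^v\|=O(\sqrt\delta)$, and we apply Proposition \ref{largep} to $(f,g^v,h^{(1-\lambda)v})$ with a constant multiple of $\delta$.

If $\delta=0$, the above gives bounded $p$-concave $\ell_j$ and vectors $v_j$ with $\ell_j\to f$ and $g^{v_j}\to f$ in $L^1$. The $v_j$ must stay bounded, so $f=g^v$ a.e.\ for some $v$. By Lemma \ref{heights}(ii) below, applied to $(\ell_j,\ell_j,\ell_j)$, a fixed share of $\int\ell_j$ lies above height $\Omega(\sup\ell_j)$. Hence the $\ell_j$ are uniformly bounded, and we take $\ell=\liminf\ell_j$ along an a.e.\ convergent subsequence.
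\end{proof}

\subsection{Structure of the paper}

Sections \ref{sec:notation} and \ref{sec:prelim} contain notation and two lemmas used throughout. Theorem \ref{linear} is outlined in Section \ref{sec:overview} and proved in Section \ref{sec:linear}. Theorem \ref{concave} is proved in Section \ref{sec:concave}, and Proposition \ref{largep} in Section \ref{sec:largep}.

\section{Notation}\label{sec:notation}

We write $M_p=M_{\lambda,p}$, use $\wedge,\vee$ for minimum and maximum, and set $q=\min\{p,-1/(2n)\}$.

\begin{defn}
A triple is \emph{normalized} if it has mass $1$, $\max\{\sup f,\sup g\}=1$ and $h\le1$.
\end{defn}

Any triple of positive mass with $f,g$ bounded can be normalized. We multiply the three functions by a constant and dilate $\R^n$, which scales all integrals by the same factor, and then replace $h$ by $h\wedge1$.

Let $\phi(r)=r^p/p$ for $r>0$, or $\phi(r)=\log r$ if $p=0$. This function is increasing, and $\phi(M_p(r,r'))=\lambda\phi(r)+(1-\lambda)\phi(r')$. We extend $\phi^{-1}$ by $0$ or $\infty$ to a continuous nondecreasing map $\R\to[0,\infty]$.

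\begin{defn}
For $a\in\R^n$ and $b\in\R$, the \emph{$p$-plane} $L_{a,b}$ is the function $x\mapsto\phi^{-1}(a\cdot x+b)$. A \emph{cut} of a $p$-triple $(f,g,h)$ consists of planes $L_0=L_{a,b_0}$, $L_1=L_{a,b_1}$ and $L=L_{a,\lambda b_0+(1-\lambda)b_1}$ such that $\int(f-L_0)_+=\int(g-L_1)_+$. Its \emph{cap} and its \emph{remainder} are, respectively,
\[
\big((f-L_0)_+,(g-L_1)_+,(h-L)_+\big)\qquad\text{and}\qquad\big(f\wedge L_0,\,g\wedge L_1,\,h\wedge L\big).
\]
\end{defn}

Note that, for $r>0$, we have $r\le L_{a,b}(x)$ if and only if $\phi(r)\le a\cdot x+b$.

\begin{defn}
Let $k\ge0$ be bounded, with $0<\int k<\infty$. For $m>0$, the \emph{height} $t_k(m)$ is the least $r\ge0$ with $\int(k-r)_+\le m$. For $\alpha\in(0,1)$, the \emph{top part} $T_\alpha k$ is the function $(k-r)_+$ whose integral is $\alpha\int k$.
\end{defn}

On $(0,\int k)$ the function $t_k$ is convex and decreases to $0$, with $t_k'=-1/|\{k>t_k\}|$ a.e. If $0<m\le\int k$ and $\Psi$ is $C^1$ on $[t_k(m),\infty)$, the layer cake formula therefore gives
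\begin{equation}\label{cake}
\int\big[\Psi(k\vee t_k(m))-\Psi(t_k(m))\big]\,dx=\int_0^m\Psi'(t_k(m'))\,dm'.
\end{equation}
We also have
\begin{equation}\label{lip}
\|T_\alpha k-T_\alpha\tilde k\|\le3\|k-\tilde k\|.
\end{equation}
Indeed, write $T_\alpha k=(k-r)_+$. This is within $\|k-\tilde k\|$ of $(\tilde k-r)_+$. The functions $(\tilde k-r)_+$ and $T_\alpha\tilde k$ are ordered, and their integrals differ by at most $2\|k-\tilde k\|$.

\section{Preliminary results}\label{sec:prelim}

The first lemma is a functional form of the Hadwiger-Ohmann splitting of two sets by parallel hyperplanes (see \cite{Gar02}).

\begin{lem}\label{cuts}
Let $p\in(-1/n,1]$. The cap and the remainder of any cut of a $p$-triple are $p$-triples. Their deficits are nonnegative and add up to the deficit of the original triple.
\end{lem}

The second lemma comes from matching the level sets of $f$ and $g$ according to mass, as in \cite{FvHT25,MR26}. For a normalized triple and $m\in(0,1)$, put
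\[
s(m)=M_q(t_f(m),t_g(m)),\quad F_m=\{f>t_f(m)\},\quad G_m=\{g>t_g(m)\},\quad H_m=\{h>s(m)\}.
\]
By \eqref{cond} we have $H_m\supset\lambda F_m+(1-\lambda)G_m$.

\begin{lem}\label{heights}
Let $p>-1/n$. There is $\gamma=\gamma(n,q,\tau)\in(0,1/8]$ such that, for small $\delta\ge0$, every normalized $p$-triple of deficit at most $\delta$ satisfies
\begin{enumerate}[(i)]
\item $|t_f(m)-t_g(m)|=O(\sqrt{\delta/m})$ for all $m\in(0,1)$,
\item $t_f(2\gamma),\,t_g(2\gamma)=\Omega(1)$,
\item $|H_m|\le(1+O(\sqrt\delta))\min\{|F_m|,|G_m|\}$ for some $m\in(\gamma,2\gamma)$, and
\item $m\le\int(h-s(m))_+\le m+\delta$, and so $t_h(m+\delta)\le s(m)\le t_h(m)$, for all $m\in(0,1)$.
\end{enumerate}
\end{lem}

This $\gamma$ is fixed for the rest of the paper.

\subsection{Proof of Lemmas}

\begin{proof}[Proof of Lemma \ref{cuts}]
Only \eqref{cond} needs checking. Let $z=\lambda x+(1-\lambda)y$. If $r=(f\wedge L_0)(x)$ and $r'=(g\wedge L_1)(y)$ are positive, then $\phi(r)\le a\cdot x+b_0$ and $\phi(r')\le a\cdot y+b_1$. Averaging gives $M_p(r,r')\le L(z)$, which settles the remainder.

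For the cap, let $\bar M$ be the continuous extension of $M_p$ from $(0,\infty)^2$ to $[0,\infty)^2$. Since $p\le1$, it is concave and homogeneous, and so superadditive. Suppose that $f(x)>L_0(x)$ and $g(y)>L_1(y)$. Then $L(z)\le\bar M(L_0(x),L_1(y))$: this is an equality if $p\le0$, and follows from the convexity of $\xi\mapsto\xi_+$ if $p>0$. Hence
\[
h(z)\ge\bar M(f(x),g(y))\ge M_p\big(f(x)-L_0(x),\,g(y)-L_1(y)\big)+L(z).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{heights}]
As $M_q$ is concave and homogeneous, for a.e.\ $m$ we have
\[
|s'|=\nabla M_q(t_f,t_g)\cdot(|t_f'|,|t_g'|)\ge M_q(|t_f'|,|t_g'|)=\frac1{M_{-q}(|F_m|,|G_m|)}.
\]
Define $\eps(m)$ by $|H_m|=(1+\eps(m))M_{-q}(|F_m|,|G_m|)$. From $\int h\ge\int_0^1|H_m||s'|\,dm$ we get $\int_0^1\eps\le\delta$. By the Brunn-Minkowski inequality,
\begin{equation}\label{gap}
\eps(m)\ge\frac{M_{1/n}(|F_m|,|G_m|)}{M_{-q}(|F_m|,|G_m|)}-1=\Omega\left(\Big(\frac{|F_m|-|G_m|}{|F_m|+|G_m|}\Big)^2\right).
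\end{equation}
Here we used $0<-q<1/n$: the ratio $M_{1/n}(e^\xi,1)/M_{-q}(e^\xi,1)$ equals $1+\frac12\lambda(1-\lambda)(\frac1n+q)\xi^2+O(|\xi|^3)$ near $0$, exceeds $1$ for $\xi\ne0$, and has limits larger than $1$ as $\xi\to\pm\infty$. Choosing $m\in(\gamma,2\gamma)$ with $\eps(m)\le\delta/\gamma$ proves (iii), whatever the constant $\gamma$.

Since $f,g\le1$, we have $|F_m|,|G_m|\ge m$. So \eqref{gap} gives $|t_f'(m)-t_g'(m)|=O(\sqrt{\eps(m)}/m)$ a.e. Integrating from $m$ to $1$, where both heights vanish, and using the Cauchy-Schwarz inequality, we obtain (i).

For (ii) we may assume by symmetry that $\sup f=1$. Integrating \eqref{cond} in $y$ and letting $f(x)\to1$ gives
\[
1+\delta\ge(1-\lambda)^n\int M_q(1,g(y))\,dy.
\]
As $r\to0$, we have $(1-\lambda)^nM_q(1,r)/r\to(1-\lambda)^{n+1/q}\ge(1-\tau)^{n+1/q}>1$, uniformly in $\lambda$. So there are constants $r_0>0$ and $\gamma\in(0,1/8]$ with $(1-\lambda)^nM_q(1,r)\ge(1+4\gamma)(r\wedge r_0)$ for all $r\ge0$. If $\delta\le\gamma$, then $\int g\wedge r_0\le(1+\gamma)/(1+4\gamma)\le1-2\gamma$, that is, $t_g(2\gamma)\ge r_0$. The bound for $t_f(2\gamma)$ follows from (i).

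Finally, (iv) is Lemma \ref{cuts} with exponent $q$, for the cut by the constants $t_f(m),t_g(m),s(m)$.
\end{proof}

\section{Theorem \ref{linear}: structure of the proof}\label{sec:overview}

\begin{enumerate}
\item We keep removing caps whose deficit is at least a small constant $\delta_0$ times their mass. By Lemma \ref{cuts}, the total mass removed is $O(\delta)$. Afterwards \emph{every} cap, however small, has small relative deficit.
\item A qualitative argument shows that, in a triple of small relative deficit, the third function is positive at the weighted average of the centres of the first two.
\item Applied to a cap, this says that $h$ lies above the cutting plane at a certain central point.
\item By Brouwer's theorem, the slope of the cut can be chosen to bring this point as close as we like to a prescribed one. It follows that \eqref{cond} still holds when $f$ and $g$ are replaced by their $p$-concave hulls.
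\item Theorem \ref{BBL} then bounds the integrals of these hulls by $1+O(\delta)$.
\end{enumerate}

Shaving by $p$-planes against a penalized deficit was introduced in \cite{FvHT25} for $f=g$. Step 4 was suggested by the fact that interior points of a convex hull are barycentres of caps, which is familiar from zonoid trimming \cite{KM97} and Ulam floating bodies \cite{HSW19}.

\section{Proof of Theorem \ref{linear}}\label{sec:linear}

Throughout this section $p\in(-1/n,1]$.

\subsection{Reduction from Theorem \ref{linear} to Propositions \ref{centres}, \ref{shaving} and \ref{hulls}}

The barycentre of a function can be displaced by a tiny distant bump, so we use its top part instead. For a bounded function $k\ge0$ with bounded support and positive integral, the \emph{centre} $\cen(k)$ is the barycentre of $T_\gamma k$.

\begin{prop}\label{centres}
There is $\delta_0=\delta_0(n,p,\tau)>0$ with the following property. Let $(f,g,h)$ be a $p$-triple of mass $m>0$ and deficit at most $\delta_0m$, where $f,g$ are bounded and have bounded support. Then $h\big(\lambda\cen(f)+(1-\lambda)\cen(g)\big)>0$.
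\end{prop}

Call a $p$-triple \emph{shaved} if every cap of mass $m>0$ has deficit at most $\delta_0m$.

\begin{prop}\label{shaving}
Every $p$-triple of mass $m$ and deficit at most $\delta$ lies pointwise above a shaved $p$-triple of mass at least $m-\delta/\delta_0$.
\end{prop}

\begin{prop}\label{hulls}
Let $(f,g,h)$ be a shaved $p$-triple of positive mass, where $f,g$ are bounded and have bounded support. Let $\bar h\ge h$ be bounded and upper semicontinuous. Then there are bounded $p$-concave functions $\ell_0,\ell_1$, with $\ell_0\ge f$ and $\ell_1\ge g$ a.e., such that $\ell_0,\ell_1,\bar h$ satisfy \eqref{cond}.
\end{prop}

\begin{proof}[Proof of Theorem \ref{linear}]
We may assume that $\delta$ is small, since otherwise $\ell_0=\ell_1=0$ works. By inner regularity, choose $f_1=\sum_ic_i\mathbf 1_{A_i}\le f$ and $g_1=\sum_jd_j\mathbf 1_{B_j}\le g$ with $\int f_1=\int g_1\ge1-\delta$, each sum running over finitely many disjoint compact sets. The function
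\[
\bar h=\max_{i,j}M_p(c_i,d_j)\mathbf 1_{\lambda A_i+(1-\lambda)B_j}\le h
\]
is bounded, upper semicontinuous and compactly supported, and $(f_1,g_1,\bar h)$ is a $p$-triple of deficit at most $2\delta$. Proposition \ref{shaving} gives a shaved triple $(f_2,g_2,h_2)$ below it, of mass $1-O(\delta)$.

Take $\ell_0\ge f_2$ and $\ell_1\ge g_2$ from Proposition \ref{hulls}. They have bounded support because $\bar h$ does. Both integrals are at least $1-O(\delta)$, while $M_{p/(1+np)}(\int\ell_0,\int\ell_1)\le1+\delta$ by Theorem \ref{BBL}. The mean is increasing, with partial derivatives $\lambda$ and $1-\lambda$ at $(1,1)$, so both integrals are $1+O(\delta)$. Thus
\[
\|f-\ell_0\|\le\int(f-f_2)+\int(\ell_0-f_2)=O(\delta),
\]
and likewise for $g$. To finish, multiply one of $\ell_0,\ell_1$ by a factor in $[1-O(\delta),1]$ to equalize their integrals.
\end{proof}

\subsection{Shaving: Proof of Proposition \ref{shaving}}

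\begin{proof}
We argue as in the proof of Ekeland's principle \cite{Eke74}. For $p$-triples, write $\mathcal T'\preceq\mathcal T$ if $\mathcal T'\le\mathcal T$ pointwise and
\[
\dfc(\mathcal T)-\dfc(\mathcal T')\ge\delta_0\big(\mass(\mathcal T)-\mass(\mathcal T')\big).
\]
This relation is reflexive and transitive. Starting from the given triple $\mathcal T_0$, choose $\mathcal T_{j+1}\preceq\mathcal T_j$ with mass within $2^{-j}$ of the infimum over all such choices. The pointwise limit $\mathcal T_\infty$ is a $p$-triple, and $\mathcal T_\infty\preceq\mathcal T_j$ for all $j$ by dominated convergence. Since its deficit is nonnegative, its mass is at least $m-\delta/\delta_0$.

Any $\mathcal T'\preceq\mathcal T_\infty$ has mass at least $\mass(\mathcal T_{j+1})-2^{-j}$ for all $j$, and hence at least $\mass(\mathcal T_\infty)$. If $\mathcal T_\infty$ were not shaved, then by Lemma \ref{cuts} the remainder of some cut would contradict this.
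\end{proof}

\subsection{A fixed point: Proof of Proposition \ref{hulls}}

\begin{proof}
Let $\beta_0(a)$ be the essential supremum of $\phi(f(x))-a\cdot x$ over $\{f>0\}$. This is a finite Lipschitz function of $a$, and $\int(f-L_{a,b})_+>0$ exactly when $b<\beta_0(a)$. Set
\[
\ell_0=\inf_{a\in\R^n}L_{a,\beta_0(a)}.
\]
Then $\ell_0$ is $p$-concave. It is bounded (take $a=0$), and $\ell_0\ge f$ a.e.\ (it is enough to consider rational $a$). Define $\beta_1$ and $\ell_1$ from $g$ in the same way.

Fix $z=\lambda x+(1-\lambda)y$ and $0<r<M_p(\ell_0(x),\ell_1(y))$. We have to show that $\bar h(z)\ge r$. By the definition of $\ell_0$ and $\ell_1$,
\begin{equation}\label{below}
\phi(r)-a\cdot z<\lambda\beta_0(a)+(1-\lambda)\beta_1(a)\qquad\text{for all }a\in\R^n.
\end{equation}

For each slope $a$ we construct a cut with $L(z)=r$, that is, with
\begin{equation}\label{through}
\lambda b_0+(1-\lambda)b_1=\phi(r)-a\cdot z.
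\end{equation}
Let $b_0$ run over $\R$, with $b_1$ given by \eqref{through}. Then $\int(f-L_{a,b_0})_+$ is continuous, nonincreasing and zero near $+\infty$, while $\int(g-L_{a,b_1})_+$ is continuous, nondecreasing and zero near $-\infty$. So the two agree for some $b_0$. By \eqref{below}, $b_i<\beta_i(a)$ for at least one $i$. Hence the common value is positive, and $b_i<\beta_i(a)$ for both $i$. By monotonicity, the functions
\[
f_a=(f-L_{a,b_0})_+,\qquad g_a=(g-L_{a,b_1})_+
\]
do not depend, as elements of $L^1$, on which such $b_0$ we choose.

They also depend continuously on $a$. Indeed, if $a_j\to a$, the corresponding pairs $(b_0,b_1)$ are bounded, by \eqref{through} and the bounds $b_i<\beta_i(a_j)$. By dominated convergence, each limit point defines a cut of slope $a$ satisfying \eqref{through}. Therefore $f_{a_j}\to f_a$ and $g_{a_j}\to g_a$ in $L^1$. As the supports lie in a fixed bounded set, \eqref{lip} shows that
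\[
c(a)=\lambda\cen(f_a)+(1-\lambda)\cen(g_a)
\]
is a bounded continuous map $\R^n\to\R^n$.

Since the triple is shaved, Proposition \ref{centres} applies to each of these caps. It gives $h(c(a))>L(c(a))$, and thus
\[
\phi\big(\bar h(c(a))\big)>\phi(r)+a\cdot(c(a)-z).
\]
By Brouwer's theorem, for each $j\in\mathbb N$ there is a point $a_j$ with $a_j=j(c(a_j)-z)$. Writing $z_j=c(a_j)$, we obtain
\[
\phi(\bar h(z_j))>\phi(r)+j|z_j-z|^2.
\]
So $\bar h(z_j)>r$, and $z_j\to z$ because $\bar h$ is bounded. Upper semicontinuity yields $\bar h(z)\ge r$.
\end{proof}

\subsection{Centres: Proof of Proposition \ref{centres}}

We use the following form of Christ's theorem \cite{Chr12}, which is proved in the next subsection.

\begin{lem}\label{christ}
For every $\eps>0$ there is $\delta_1=\delta_1(n,\tau,\eps)>0$ with the following property. Let $A,B\subset\R^n$ be bounded measurable sets of positive measure with the same barycentre, and let $H\supset\lambda A+(1-\lambda)B$ be measurable. If $|H|\le(1+\delta_1)\min\{|A|,|B|\}$, then $|\co(A\cup B)|\le(1+\eps)\min\{|A|,|B|\}$.
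\end{lem}

\begin{proof}[Proof of Proposition \ref{centres}]
Normalize the triple, and let $F,G$ be the level sets given by Lemma \ref{heights}(iii). By Lemma \ref{heights}(ii), $|F|\le1/t_f(2\gamma)=O(1)$. Translate $g$, and $h$ accordingly, so that $F$ and $G$ have the same barycentre, and let $K$ be the closed convex hull of $F\cup G$. Given $\eps\in(0,1)$, Lemma \ref{christ} shows that, for $\delta_0$ small enough,
\[
|K|\le2|F|=O(1),\qquad|K\setminus F|,\,|K\setminus G|\le\eps|K|.
\]

Fix $\kappa=\Omega(1)$, independent of $\eps$, with $\kappa\le1/2$ and $2n\kappa|K|\le\gamma/2$. Let $\theta$ be any affine function with $\theta(K)=[0,1]$. The set $K\cap\{\theta\le1-2\kappa\}$ contains a translate of $(1-2\kappa)K$, so the rest of $K$ has volume at most $\gamma/2$. The function $T_\gamma f$ is at most $1$, vanishes outside $K$ and has integral $\gamma$. Hence at least half of its integral lies in $\{\theta\le1-2\kappa\}$, and $\theta(\cen f)\le1-\kappa$. As $\theta$ was arbitrary, $\cen(f)+\kappa(K-K)\subset K$. The same holds for $g$.

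Consequently, for $v\in\kappa(K-K)$ the points $x=\cen(f)+(1-\lambda)v$ and $y=\cen(g)-\lambda v$ lie in $K$. Those $v$ for which $x\notin F$ or $y\notin G$ have measure at most $2\tau^{-n}\eps|K|$. With $\eps=(\tau\kappa)^n/4$, this is less than $|\kappa(K-K)|$. So some $v$ has $f(x)g(y)>0$, and \eqref{cond} concludes the proof.
\end{proof}

\subsection{Proof of Lemma \ref{christ}}\label{sec:christ}

We take weak limits of normalized measures, which avoids any a priori bound on the convex hull. Step 1 adapts the classical treatment of the equality case by matched half-spaces, and Step 2 is a simple instance of Borell's description of convex measures \cite{Bor75}.

\begin{proof}
Consider sets $A_k,B_k,H_k$ and parameters $\lambda_k\in[\tau,1-\tau]$ satisfying the hypotheses with $\delta_1=1/k$, and let $K_k$ be the closed convex hull of $A_k\cup B_k$. We may assume that the barycentres are at $0$ and that $H_k\subset K_k$. By the Brunn-Minkowski inequality, the ratios of $|A_k|,|B_k|,|H_k|$ tend to $1$. It suffices to show that $|H_k|/|K_k|\to1$ along a subsequence.

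By John's theorem, after a linear map $K_k$ contains a unit ball and has diameter at most $2n$. Pass to a subsequence along which $\lambda_k\to\lambda$, the closures of $A_k,B_k$ converge in Hausdorff distance to compact sets $A,B$, and the uniform probability measures on $A_k,B_k,H_k$ converge weakly to $\mu,\nu,\eta$. Then $K_k\to K:=\co(A\cup B)$, which has nonempty interior. For compact sets $U$ and $V$ meeting $A$ and $B$ respectively,
\begin{equation}\label{limitBM}
\eta(\lambda U+(1-\lambda)V)^{1/n}\ge\lambda\mu(U)^{1/n}+(1-\lambda)\nu(V)^{1/n}.
\end{equation}
To see this, apply the Brunn-Minkowski inequality to the parts of $A_k$ and $B_k$ in small open neighbourhoods of $U$ and $V$, which are nonempty for large $k$. Then let $k\to\infty$ and shrink the neighbourhoods.

\smallskip\noindent\emph{Step 1: $\mu=\nu=\eta$.}
Fix a direction $\theta$. For $r\in(0,1)$, let $Q_\mu(r)$ be the least $\xi$ with $\mu(\{\theta\cdot x\le\xi\})\ge r^n$, so that $\int_0^1Q_\mu\,d(r^n)=\int\theta\cdot x\,d\mu$. Define $Q_\nu$ and $Q_\eta$ likewise. Applying \eqref{limitBM} to intersections of $K$ with half-spaces gives
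\[
Q_\eta(\lambda r+(1-\lambda)r')\le\lambda Q_\mu(r)+(1-\lambda)Q_\nu(r').
\]
Setting $r'=r$ and integrating, we get $\int\theta\cdot x\,d\eta\le0$. The same holds for $-\theta$, so $Q_\eta=\lambda Q_\mu+(1-\lambda)Q_\nu$ a.e. Thus, for $0\le\zeta\in C_c^\infty(0,1)$, the smooth function
\[
\xi\mapsto\int\big[\lambda Q_\mu(r+(1-\lambda)\xi)+(1-\lambda)Q_\nu(r-\lambda\xi)\big]\zeta(r)\,dr
\]
has a local minimum at $0$. Differentiating gives $\int(Q_\mu-Q_\nu)\zeta'=0$. So $Q_\mu-Q_\nu$ is a.e.\ constant, and the constant is $0$ because the barycentres agree. Hence $\mu,\nu,\eta$ have the same marginal in every direction, and they coincide by the Cram\'er-Wold theorem.

\smallskip\noindent\emph{Step 2: $\mu$ is uniform on $K$.}
Let $S\subset A\cap B$ be the support of $\mu$, and write $D(x,r)$ for closed balls. For $a\in A$ and $x\in S$, inequality \eqref{limitBM} with $U=\{a\}$ gives
\begin{equation}\label{balls}
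\mu\big(D(\lambda a+(1-\lambda)x,(1-\lambda)r)\big)\ge(1-\lambda)^n\mu(D(x,r)).
\end{equation}
In particular $\lambda A+(1-\lambda)S\subset S$, and iterating gives $A\subset S$. Similarly $B\subset S$. So $S=A=B$ is closed and contains $\lambda S+(1-\lambda)S$. It is therefore convex and equal to $K$.

Let $\Theta(x)=\limsup_{r\to0}\mu(D(x,r))/|D(x,r)|$. By \eqref{balls}, $\Theta$ does not decrease under the maps $x\mapsto\lambda a+(1-\lambda)x$ with $a\in K$. Finitely many such maps take any point of $K$ to any interior point. Hence $\Theta=\sup\Theta$ throughout the interior of $K$. By the differentiation theorem for measures this value is finite, $\mu$ has no singular part, and its density on $K$ is constant.

\smallskip\noindent\emph{Step 3: $\alpha_k:=|H_k|/|K|\to1$.}
The origin is the barycentre of $K$, so there is a ball $D$ centred at $0$ with $4D\subset\tau K$. Put $A'=\lambda_kA_k$ and $B'=(1-\lambda_k)B_k$. By Steps 1 and 2, each of $A',B',H_k$ meets every ball $W\subset4D$ in measure $\alpha_k(|W|+o(1))$, uniformly in $W$. Let $X=A'\cap D$ and $Y=B'\cap D$, and define the continuous functions
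\[
\chi_k(u)=\frac{|(X+u)\cap A'|}{|X|},\qquad\omega_k(u)=\frac{|(X+u)\cap H_k|}{|X|}.
\]
For $y\in Y$ we have $A'+y\subset H_k$, and inside $3D$ the measures of these two sets differ by $o(\alpha_k)$. Therefore
\begin{equation}\label{period}
\omega_k(u+y)=\chi_k(u)+o(1)\qquad\text{uniformly in }u\in D,\ y\in Y.
\end{equation}

We claim that $\chi_k\to1$ uniformly on $D$. Suppose instead that $\inf_D\chi_k<1-\rho$ along a subsequence, with $0<\rho\le1/2$, and fix $J\in\mathbb N$. Since $\chi_k(0)=1$, there are $u_1,\dots,u_J\in D$ with $\chi_k(u_j)=1-j\rho/J$. By \eqref{period}, for large $k$ the sets $u_j+Y$ are pairwise disjoint and $\omega_k\ge1/3$ on them. Hence $J|Y|\le3\int\omega_k=3|H_k|$. In the limit this gives $J|D|\le3|K|$, which is false for large $J$.

Finally,
\[
|D|+o(1)=\int_D\chi_k=\frac1{|X|}\int_X|A'\cap(x+D)|\,dx=\alpha_k(|D|+o(1)).
\]
So $\alpha_k\to1$. As $|K_k|\to|K|$, the lemma follows.
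\end{proof}

\section{Proof of Theorem \ref{concave}}\label{sec:concave}

Lowering the exponent preserves the hypotheses, so in this section we assume $p=q<0$. We apply Theorem \ref{FMP} in $\R^{n+1}$ to overlapping horizontal layers, as Machado and Ramos \cite{MR26} do for $p=0$. As in \cite{FvHT25,MR26}, the overlaps are then used to compare the resulting translations.

\begin{lem}\label{top}
Under the hypotheses of Theorem \ref{concave}, $\|T_{2\gamma}f-T_{2\gamma}g^v\|=O(\sqrt{\delta m})$ for some $v\in\R^n$.
\end{lem}

\begin{lem}\label{shift}
Let $k$ be bounded and $p$-concave, with $0<\int k<\infty$. Then $\|k-k^v\|\le\frac n\gamma\|T_\gamma k-T_\gamma k^v\|$ for all $v\in\R^n$.
\end{lem}

\subsection{Gluing the layers}

\begin{proof}[Proof of Theorem \ref{concave}]
Assume $m=1$. Set $f_0=f$, $d_j=T_\gamma f_j$ and $f_{j+1}=f_j-d_j$, and define $g_j$ and $e_j=T_\gamma g_j$ from $g$ in the same way. The functions $f_j,g_j$ are minima of $f,g$ with constants, so they are $p$-concave. By Lemma \ref{cuts} they belong to a triple of mass $(1-\gamma)^j$ and deficit at most $\delta$. Put $\eps_j=\sqrt{\delta(1-\gamma)^j}$, and let $v_j$ be the vector given by Lemma \ref{top} for this triple.

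We have $d_j=T_{1/2}T_{2\gamma}f_j$ and $d_j+d_{j+1}=T_{1-\gamma/2}T_{2\gamma}f_j$, and similarly for $g$. So \eqref{lip} gives
\[
\|d_j-e_j^{v_j}\|+\|d_{j+1}-e_{j+1}^{v_j}\|=O(\eps_j).
\]
Comparing the indices $j$ and $j+1$, we find $\|e_{j+1}^{v_j}-e_{j+1}^{v_{j+1}}\|=O(\eps_j)$. By Lemma \ref{shift}, also $\|g_{j+1}^{v_j}-g_{j+1}^{v_{j+1}}\|=O(\eps_j)$. Therefore
\[
\|f_j-g_j^{v_j}\|\le\|f_{j+1}-g_{j+1}^{v_{j+1}}\|+O(\eps_j).
\]
The left side tends to $0$ as $j\to\infty$, so $\|f-g^{v_0}\|=O\big(\sum_j\eps_j\big)=O(\sqrt\delta)$.
\end{proof}

\subsection{Proof of Lemmas}

\begin{proof}[Proof of Lemma \ref{top}]
We may assume that the triple is normalized and that $\delta$ is small. Let $t=t_f(2\gamma)$ and $u=t_g(2\gamma)$. By Lemma \ref{heights}, $t,u=\Omega(1)$ and $|t-u|=O(\sqrt\delta)$. Consider the convex subsets of $\R^{n+1}$
\[
A=\{(x,\xi):\phi(t)<\xi<\phi(f(x)\vee t)\},\qquad B=\{(y,\xi):\phi(u)<\xi<\phi(g(y)\vee u)\}.
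\]
By \eqref{cake}, $|A|=\int_0^{2\gamma}t_f^{p-1}$ and $|B|=\int_0^{2\gamma}t_g^{p-1}$. These volumes lie between $2\gamma$ and $O(1)$, and they differ by $O(\sqrt\delta)$ by Lemma \ref{heights}(i).

The set $\lambda A+(1-\lambda)B$ lies in the analogous region for $h$ above the height $s(2\gamma)=\Omega(1)$. Using \eqref{cake}, Lemma \ref{heights}(iv), and $s\ge M_{p-1}(t_f,t_g)$, we get
\[
|\lambda A+(1-\lambda)B|\le\int_0^{2\gamma}s^{p-1}+\delta\,s(2\gamma)^{p-1}\le\lambda|A|+(1-\lambda)|B|+O(\delta)\le M_{1/(n+1)}(|A|,|B|)+O(\delta).
\]
The last step holds because any two of the means agree to first order on the diagonal. By Theorem \ref{FMP}, applied to $\lambda A$ and $(1-\lambda)B$, some homothetic copy $B'$ of $B$ with $|B'|=|A|$ has $|A\triangle B'|=O(\sqrt\delta)$. This copy contains, or is contained in, a translate of $B$. So $|A\triangle(B-(v,\xi_0))|=O(\sqrt\delta)$ for some $(v,\xi_0)\in\R^{n+1}$.

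Comparing the lengths of the vertical fibres eliminates $\xi_0$:
\[
\big\|\big(\phi(f\vee t)-\phi(t)\big)-\big(\phi(g^v\vee u)-\phi(u)\big)\big\|=O(\sqrt\delta).
\]
Since $\phi'\ge1$ on $(0,1]$, we have pointwise
\[
|(f-t)_+-(g^v-u)_+|\le|\phi(f\vee t)-\phi(g^v\vee u)|+|t-u|.
\]
The left side vanishes outside $\{f>t\}\cup\{g^v>u\}$, a set of measure $O(1)$. Integrating over this set and using $|\phi(t)-\phi(u)|=O(\sqrt\delta)$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma \ref{shift}]
Let $v\ne0$. For a convex body $K$, let $w$ be the length of its longest chord parallel to $v$, and put $\alpha=\alpha(K)=\min\{1,|v|/w\}$. Then
\[
2\alpha|K|\le|K\triangle(K+v)|\le2n\alpha|K|.
\]
The lower bound holds chord by chord. The upper bound is trivial if $\alpha=1$. Otherwise $v=\alpha(y-x)$ with $x,y\in K$, and $K\cap(K+v)\supset(1-\alpha)K+\alpha y$.

Write $T_\gamma k=(k-r_0)_+$. Let $K_r$ be the closure of $\{k>r\}$, and let $\alpha_0=\alpha(K_{r_0})$. Since $\alpha(K_r)$ is nondecreasing in $r$,
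\[
I_1:=\int_{r_0}^\infty|K_r\triangle(K_r+v)|\,dr\ge2\alpha_0\gamma\int k,\qquad I_2:=\int_0^{r_0}|K_r\triangle(K_r+v)|\,dr\le2n\alpha_0(1-\gamma)\int k.
\]
Now $\|T_\gamma k-T_\gamma k^v\|=I_1$ and $\|k-k^v\|=I_1+I_2\le\frac n\gamma I_1$.
\end{proof}

\section{Proof of Proposition \ref{largep}}\label{sec:largep}

We would like to apply Theorem \ref{linear} with exponent $1$ to $f^p,g^p,h^p$. To keep control of the small values of $f$, we use $\Phi(r)=r^p+\sqrt\delta\,r$ in place of $r^p$.

\begin{proof}
We may assume that $\delta$ is small. The function $f$ is bounded, since $h\ge\lambda f(x)$ on $\lambda x+(1-\lambda)\{g>0\}$ for every $x$, and similarly $g$ is bounded. So we may normalize the triple. Since $M_p\ge M_1$, the functions $\Phi(f),\Phi(g),\Phi(h)$ satisfy \eqref{cond} with exponent $1$. By \eqref{cake}, Lemma \ref{heights}(iv), and $s\le M_{p-1}(t_f,t_g)$,
\[
\int h^p=p\int_0^{1+\delta}t_h^{p-1}\le p\delta+p\int_0^1s^{p-1}\le p\delta+\lambda\int f^p+(1-\lambda)\int g^p
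\]
(compare McCann's displacement convexity \cite{McC97}).

Write $\int\Phi(f)=\alpha^{n+1}$, $\int\Phi(g)=\beta^{n+1}$ and $\sigma=\lambda\alpha+(1-\lambda)\beta$. By Lemma \ref{heights}(ii), $f=\Omega(1)$ on a set of measure at least $2\gamma$, so $\alpha$ is comparable to $1$. As $\|f-g\|\le\sqrt\delta$, we have $|\alpha-\beta|=O(\sqrt\delta)$. Hence
\[
\int\Phi(h)\le\lambda\alpha^{n+1}+(1-\lambda)\beta^{n+1}+O(\delta)\le(1+O(\delta))\sigma^{n+1}.
\]
Thus $\alpha^{-1}\Phi(f(\alpha\,\cdot))$, $\beta^{-1}\Phi(g(\beta\,\cdot))$ and $\sigma^{-1}\Phi(h(\sigma\,\cdot))$ form a $1$-triple of mass $1$ and deficit $O(\delta)$, for the parameter $\lambda\alpha/\sigma\in[\tau/2,1-\tau/2]$. Theorem \ref{linear} gives a $1$-concave $\psi$ with $\|\Phi(f)-\psi\|=O(\delta)$. Replacing $\psi$ by $\psi\wedge2$, we may assume that $S:=\sup\psi\le2$. The lower bound on $f$ gives $S=\Omega(1)$.

Let $\ell=\psi^{1/p}$, which is $p$-concave, and let $k=\Phi^{-1}(\psi)\le\ell$. Since $\Phi'\ge\sqrt\delta$, we have $\|f-k\|=O(\sqrt\delta)$. Outside $E=\{\psi>0\}$ both $k$ and $\ell$ vanish, while on $E$
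\[
0\le\ell-k\le\frac{\ell^p-k^p}{\ell^{p-1}}=\frac{\sqrt\delta\,k}{\ell^{p-1}}\le\sqrt\delta\,\psi^{2/p-1}.
\]
By concavity, $|\{\psi>rS\}|\ge(1-r)^n|E|$ for $r\in(0,1)$. It follows that $|E|\le(n+1)S^{-1}\int\psi=O(1)$ and $|\{0<\psi\le rS\}|\le nr|E|$. As $2/p-1>-1$, we conclude that $\int_E\psi^{2/p-1}=O(1)$, and so $\|f-\ell\|=O(\sqrt\delta)$.
\end{proof}

\begin{thebibliography}{FvHT25}

\bibitem[BB10]{BB10}
K.~M. Ball and K.~J. B\"or\"oczky.
Stability of the Pr\'ekopa-Leindler inequality.
\emph{Mathematika}, 56(2):339--356, 2010.

\bibitem[BD21]{BD21}
K.~J. B\"or\"oczky and A.~De.
Stability of the Pr\'ekopa-Leindler inequality for log-concave functions.
\emph{Adv. Math.}, 386:107810, 2021.

\bibitem[BFR23]{BFR23}
K.~J. B\"or\"oczky, A.~Figalli, and J.~P.~G. Ramos.
A quantitative stability result for the Pr\'ekopa-Leindler inequality for arbitrary measurable functions.
\emph{Ann. Inst. H. Poincar\'e C}, 41(3):565--614, 2023.

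\bibitem[BL76]{BL76}
H.~J. Brascamp and E.~H. Lieb.
On extensions of the Brunn-Minkowski and Pr\'ekopa-Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation.
\emph{J. Funct. Anal.}, 22:366--389, 1976.

\bibitem[Bor75]{Bor75}
C.~Borell.
Convex set functions in $d$-space.
\emph{Period. Math. Hungar.}, 6:111--136, 1975.

\bibitem[Chr12]{Chr12}
M.~Christ.
Near equality in the Brunn-Minkowski inequality.
arXiv:1207.5062, 2012.

\bibitem[Dub77]{Dub77}
S.~Dubuc.
Crit\`eres de convexit\'e et in\'egalit\'es int\'egrales.
\emph{Ann. Inst. Fourier}, 27:135--165, 1977.

\bibitem[Eke74]{Eke74}
I.~Ekeland.
On the variational principle.
\emph{J. Math. Anal. Appl.}, 47:324--353, 1974.

\bibitem[FJ17]{FJ17}
A.~Figalli and D.~Jerison.
Quantitative stability for the Brunn-Minkowski inequality.
\emph{Adv. Math.}, 314:1--47, 2017.

\bibitem[FMP09]{FMP09}
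A.~Figalli, F.~Maggi, and A.~Pratelli.
A refined Brunn-Minkowski inequality for convex sets.
\emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire}, 26(6):2511--2519, 2009.

\bibitem[FvHT23]{FvHT23}
A.~Figalli, P.~van Hintum, and M.~Tiba.
Sharp quantitative stability of the Brunn-Minkowski inequality.
arXiv:2310.20643, 2023.

\bibitem[FvHT25]{FvHT25}
A.~Figalli, P.~van Hintum, and M.~Tiba.
Sharp quantitative stability for the Pr\'ekopa-Leindler and Borell-Brascamp-Lieb inequalities.
arXiv:2501.04656, 2025.

\bibitem[Gar02]{Gar02}
R.~J. Gardner.
The Brunn-Minkowski inequality.
\emph{Bull. Amer. Math. Soc.}, 39(3):355--405, 2002.

\bibitem[HSW19]{HSW19}
H.~Huang, B.~A. Slomka, and E.~M. Werner.
Ulam floating bodies.
\emph{J. Lond. Math. Soc.}, 100:425--446, 2019.

\bibitem[KM97]{KM97}
G.~Koshevoy and K.~Mosler.
Zonoid trimming for multivariate distributions.
\emph{Ann. Statist.}, 25(5):1998--2017, 1997.

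\bibitem[McC97]{McC97}
R.~J. McCann.
A convexity principle for interacting gases.
\emph{Adv. Math.}, 128:153--179, 1997.

\bibitem[MR26]{MR26}
J.~M. Machado and J.~P.~G. Ramos.
A height transportation approach to the quantitative Pr\'ekopa-Leindler inequality.
arXiv:2611.03295, 2026.

\end{thebibliography}

\end{document}
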